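# Layered Cuts and the Size of Extended Formulations for the Time-Dependent Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Godinho, Gouveia and Pesneau gave a compact formulation for the Time-Dependent Traveling Salesman Problem (TDTSP) whose linear programming relaxation projects onto the Picard and Queyranne model augmented with one family of cuts in a layered graph. We consider all the valid inequalities which require a tour to enter a set of nodes of that graph. We grade them by the number $q$ of intervals of positions, or windows, needed to certify their validity. The cuts of Godinho et al. and the lifted subtour elimination constraints both have $q=1$. For each fixed $q$ we give a polynomial size formulation that implies all the $q$-window cuts. Already for $q=1$ it dominates the strongest model of Godinho et al., and for some position-dependent costs on $n$ nodes it improves the bound by a factor $\Omega(n)$. We then show that, for $1\le q\le n/2$, the smallest linear formulation implying these cuts has $(n/q)^{\Theta(q)}$ inequalities. In particular, implying all the cuts takes $2^{\Theta(n)}$ inequalities.

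## 1. Introduction

Let $V=\{1,\dots,n\}$, with $n\ge4$, be the node set of a complete directed graph. Node 1 is the depot, and the $m=n-1$ nodes of $C=V\setminus\{1\}$ are the customers. A tour leaves the depot, visits every customer once and returns. It pays $c_{ij}^h$ if $(i,j)$ is its $h$-th arc, and the TDTSP asks for a cheapest tour.

Picard and Queyranne (1978) model a tour as a path in a layered graph. Godinho, Gouveia and Pesneau (2014) strengthen this model with one subproblem for each customer $k$. The result is the All-k model, which has $O(n^4)$ variables. Their main result (Proposition 5.2 in their paper) is that its projection is obtained by adding the cuts that separate the depot from all the copies of a single customer. They also give a stronger version, E-All-k.

Abeledo et al. (2013) study the TDTSP polytope. Among other inequalities they use admissible flow constraints and lifted subtour elimination constraints. The latter force a tour to enter a set of customers early enough to visit all of it. Soulignac (2027) extends them to arbitrary cyclic intervals of positions and separates them heuristically. We know of no earlier polynomial size formulation that implies the lifted subtour elimination constraints.

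In this paper we determine how far the result of Godinho et al. extends to the other cuts of the layered graph.

i) In Section 3 we list all the valid cuts, define the $q$-window cuts and extend the projection result to them. For $n\ge11$, we show that E-All-k may send as little as $8/(n-2)$ units of flow across a 1-window cut.

ii) In Section 4 we present the Window($q$) model. It contains E-All-k, implies all the $q$-window cuts, and has polynomial size for fixed $q$.

iii) In Section 5 we prove the main result, Proposition 5.2. For $1\le q\le n/2$, the least size of a linear formulation implying all the $q$-window cuts is $(n/q)^{\Theta(q)}$.

The construction in ii) applies the method of Fiorini, Huynh and Weltge (2021), which strengthens a relaxation along a Boolean formula and has its origin in Hrubeš (2012). The lower bound in iii) adapts ideas developed for the matching polytope. These are the random partitions and intersecting triples of Rothvoss (2017), their information-theoretic treatment by Braun and Pokutta (2015), and the unbalanced version due to Sinha (2018). Our cuts are weaker than the odd-set inequalities considered there, so the bound needs its own proof, which is given in the Appendix.

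For a model P we write $\mathrm P_L$ for its linear programming relaxation, $F(\mathrm P_L)$ for the feasible set, $v(\mathrm P_L)$ for the bound and $\mathrm{Proj}_z$ for the projection onto the $z$ variables. The *size* of a linear system is its number of inequalities. Our lower bounds therefore allow any number of variables and equations. We write $[t]=\{1,\dots,t\}$.

## 2. Known Formulations for the TDTSP – The PQ and All-k Models

The layered graph has a source $1^0$, a sink $1^n$, and a copy $k^h$ of each customer $k$ at each level $h\in[m]$. We identify the set of copies with $C\times[m]$. Copies of different nodes at consecutive levels are joined by an arc, and $z_{ij}^h$ is the variable of the arc $(i^{h-1},j^h)$. We denote by $\delta^-(X)$ and $\delta^+(X)$ the arcs entering and leaving a node set $X$, and by $z(E)$ the sum of $z$ over an arc set $E$.

A path from the source to the sink is called an *$n$-circuit*. It may repeat customers. The relaxation $\mathrm{PQ}_L$ of the Picard and Queyranne model requires $z\ge0$ to be a unit flow from the source to the sink with

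$$z(\delta^-(\{k\}\times[m]))=1\qquad\text{for all }k\in C.$$

Its integer solutions are the tours.

For $k\in C$ and $H\subseteq[m]$, let $D(k,H)$ be the cone generated by the $n$-circuits that visit $k$ exactly once and do so at a level in $H$. The two-layered graph of Godinho et al. describes this cone with $O(n^3)$ variables and constraints. Indeed, by flow decomposition, a vector lies in $D(k,H)$ if and only if it can be written as $y^k+w^k$, with $y^k,w^k\ge0$, so that:

- both vectors satisfy flow conservation at the copies of the customers other than $k$;
- $y^k$ vanishes on the arcs that leave a copy of $k$ or enter the sink;
- $w^k$ vanishes on the arcs that enter a copy of $k$ or leave the source;
- $y^k(\delta^-(k^h))=w^k(\delta^+(k^h))$ for all $h$, and this value is zero for $h\notin H$.

Thus $y^k$ is the part of the flow before $k$ and $w^k$ is the part after $k$.

The All-k model adds to PQ the conditions $z\in D(k,[m])$ for all $k\in C$. The E-All-k model also contains the linear ordering equations, which can be written as

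$$w^k(\delta^-(\{j\}\times[m]))+w^j(\delta^-(\{k\}\times[m]))=1\qquad\text{for all distinct }j,k\in C.\tag{LO}$$

## 3. Cut Inequalities in the Space of the $z_{ij}^h$ Variables

For $X\subseteq C\times[m]$, consider the inequality

$$z(\delta^-(X))\ge1.\tag{Cut}$$

We call $(S,H)$ a *blocking pair* if $S\subseteq C$, $H\subseteq[m]$ and $|S|+|H|=n$. In this case only $|H|-1$ customers lie outside $S$, so every tour visits $S$ at some level in $H$.

**Proposition 3.1 –** The inequality (Cut) holds for all tours if and only if $X\supseteq S\times H$ for some blocking pair $(S,H)$.

*Proof:* The inequality is valid exactly when every tour meets $X$. This means that the bipartite graph between customers and levels with edge set $(C\times[m])\setminus X$ has no perfect matching. By Hall's theorem, this happens exactly when some set $H$ of levels has fewer than $|H|$ neighbours. Equivalently, some $m-|H|+1$ customers are adjacent to no level of $H$. Δ

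Let $\mathcal H_q$ be the family of nonempty subsets of $[m]$ that are unions of at most $q$ intervals. We say that (Cut) is a *$q$-window cut* if $X\supseteq S\times H$ for a blocking pair with $H\in\mathcal H_q$. We denote by $P_q$ the set of points of $F(\mathrm{PQ}_L)$ that satisfy all the $q$-window cuts. Three cases should be noted.

- The cuts of Godinho et al. are the 1-window cuts with $S=\{k\}$ and $H=[m]$.
- The lifted subtour elimination constraints are the 1-window cuts with $X=S\times[n-|S|]$.
- Every valid inequality (Cut) is a $q$-window cut for $q=\lfloor n/2\rfloor$.

The projection argument of Godinho et al. applies to any family $\mathcal F$ of blocking pairs. Let Flow($\mathcal F$) be the PQ model together with, for each $(S,H)\in\mathcal F$, a unit flow from the source to $S\times H$ that respects the capacities $z$.

**Proposition 3.2 –** $\mathrm{Proj}_z(F(\mathrm{Flow}(\mathcal F)_L))$ consists of the points of $F(\mathrm{PQ}_L)$ that satisfy (Cut) for every $X$ containing a set $S\times H$ with $(S,H)\in\mathcal F$.

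*Proof:* Apply the max-flow min-cut theorem to each pair. Sets containing the sink can be ignored, since removing the sink from a set does not increase the flow entering it. Δ

This model has exponential size when $\mathcal F$ contains all the pairs with $H\in\mathcal H_1$. Before reducing its size, we show that the additional cuts are far from being implied by the known models.

**Proposition 3.3 –** For $n\ge11$, there are a solution of $\text{E-All-k}_L$ and a lifted subtour elimination constraint for which $z(\delta^-(X))\le 8/(n-2)$.

*Proof:* Split $C$ into classes $U$ and $S$ of sizes $u=\lfloor m/2\rfloor$ and $s=m-u$. Let $a=\lceil u/2\rceil\ge3$ and $b=2a-3$, so that $b\le u-2\le s-2$. Take $X=S\times[u+1]$.

For each level $h$ in its range, a row of Table 3.1 specifies a type of arc leaving level $h$, a total flow and a number $\nu_U$. The flow is spread evenly over the arcs of that type. The tail is the source when $h=0$, and the head is the sink when $h=m$. All other arcs have zero flow.

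| Levels $h$ | Type | Flow | $\nu_U$ |
|---|---|---|---|
| $0,\dots,a$ | $U\to U$ | $1-2/a$ | $h$ |
| $0,\dots,a$ | $S\to S$, but $S\to U$ at the last level | $2/a$ | $0$ |
| $a+1,\dots,u$ | $U\to U$ | $1$ | $h-2$ |
| $u+1,\dots,u+b+1$ | $U\to U$, but $U\to S$ at the last level | $1/b$ | $h-b-1$ |
| $u+1,\dots,u+b+1$ | $S\to S$, but $U\to S$ at the first level | $1-1/b$ | $u$ |
| $u+b+2,\dots,m$ | $S\to S$ | $1$ | $u$ |

Table 3.1 – A fractional solution.

This defines a unit flow $z$. The flow through the copies of $U$ is $(a-2)+(u+1-a)+1=u$, so the flow through the copies of $S$ is $s$. By symmetry, $z\in F(\mathrm{PQ}_L)$. The only flow entering $X$ comes from the source, and it equals $2/a\le8/(n-2)$.

It remains to define the vectors $w^k$. Put $\nu_S=h-\nu_U$. For $Z\in\{U,S\}$, the number $\nu_Z$ plays the role of the number of customers of $Z$ already visited. For an arc with positive flow, let $t_Z$ and $d_Z$ be the 0/1 indicators that its tail and its head belong to $Z$. The table has the following two properties.

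a) $t_Z\le\nu_Z\le|Z|-d_Z$.

b) At a copy of a customer $v$, the flow-weighted average of $\nu_Z$ on the leaving arcs equals that on the entering arcs, plus 1 if $v\in Z$.

For b) it suffices to consider $Z=U$. The only cases that are not immediate are the levels $a+1$ and $u+1$, where the identities are

$$a-1=(1-2/a)a+1,\qquad (1-1/b)u+(u-b)/b=(u-2)+1.$$

For $k\in Z$, set $w^k_e=z_e$ if the tail of $e$ is a copy of $k$, and $w^k_e=0$ if its head is. Otherwise set

$$w^k_e=z_e\,\frac{\nu_Z-t_Z}{|Z|-t_Z-d_Z}.$$

By a) we have $0\le w^k\le z$. Also $\sum_{k\in Z}w^k_e=z_e\nu_Z$. The vector $w^k$ is zero on the arcs leaving the source and equals $z$ on the arcs entering the sink.

At a copy of $v$, the net outflow of $w^k$ is, by symmetry, the same for all $k\in Z\setminus\{v\}$. By b) these net outflows add up to zero, so each of them is zero. Hence $w^k$ and $y^k=z-w^k$ satisfy the conditions for $z\in D(k,[m])$.

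To check (LO), let $\Theta_{ZZ'}$ be the sum of $z_e\nu_Z$ over the arcs with head in $Z'$. This is also the sum of $w^k(\delta^-(\{j\}\times[m]))$ over distinct $k\in Z$ and $j\in Z'$. From the table,

$$\Theta_{UU}=\frac{(a-2)(a+1)}2+\binom{u-1}2-\binom{a-1}2+(u-a+1)=\binom u2,$$

$$\Theta_{SS}=(a-1)+\binom s2-\frac{b+1}2=\binom s2.$$

The four sums add up to $\sum_{h=0}^{m-1}h=\binom m2$, so $\Theta_{US}+\Theta_{SU}=us$. By symmetry, these three identities give (LO) for every pair of customers. Δ

## 4. Extended Formulations for the TDTSP – The Window($q$) Model

We now treat all the blocking pairs with a given $H$ together. A *monotone formula* is a rooted binary tree whose leaves are labelled by customers and whose other nodes are labelled $\wedge$ or $\vee$. It is evaluated on a set of customers by declaring a leaf true when its label belongs to the set.

For $t\in[m]$, fix a monotone formula $\Phi_t$ that is true exactly on the sets with at least $t$ customers. For $\Phi_m$ we take the conjunction of all the customers.

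Valiant (1984) proved that the majority of $N$ variables has a monotone formula with $O(N^{5.3})$ leaves. Take $N=2m-1$, fix $m-t$ variables to true and $t-1$ to false, and simplify. This gives a formula $\Phi_t$ with $O(n^{5.3})$ leaves. Valiant's proof is probabilistic. The sorting network of Ajtai, Komlós and Szemerédi (1983) gives formulas of larger polynomial size that can be constructed in polynomial time.

For each $H\in\mathcal H_q$ and each node $g$ of $\Phi_{|H|}$, we introduce a vector $z^{H,g}$ indexed by the arcs of the layered graph. Consider the constraints

$$
\begin{array}{lll}
z^{H,g}=z & \text{if } g \text{ is the root,} & \text{(W1)}\\
z^{H,g}=z^{H,g'}=z^{H,g''} & \text{if } g=g'\wedge g'', & \text{(W2)}\\
z^{H,g}=z^{H,g'}+z^{H,g''} & \text{if } g=g'\vee g'', & \text{(W3)}\\
z^{H,g}\in D(k,H) & \text{if } g \text{ is a leaf with label } k. & \text{(W4)}
\end{array}
$$

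Each constraint (W4) is written with its own copy of the system in Section 2. For $H=[m]$, the constraints reduce to $z\in D(k,[m])$ for all $k$, that is, to the All-k model. The Window($q$) model consists of PQ, (W1)–(W4), and the equations (LO) on the variables of this All-k part.

**Proposition 4.1 –** Let $1\le q\le n/2$. The set $\mathrm{Proj}_z(F(\mathrm{Window}(q)_L))$ contains all tours and is contained in $P_q\cap\mathrm{Proj}_z(F(\text{E-All-k}_L))$. With Valiant's formulas, the model has $O(n^{8.3}(en/2q)^{2q})$ variables and constraints.

*Proof:* Consider a tour and a set $H\in\mathcal H_q$. Evaluate $\Phi_{|H|}$ on the customers that the tour visits at the levels in $H$. The root is true, and we assign the incidence vector of the tour to it. A node $\wedge$ that receives this vector passes it to both children. A node $\vee$ passes it to one true child. All remaining nodes receive the zero vector. Only true leaves receive the tour, so (W1)–(W4) hold. The equations (LO) hold because exactly one of any two customers precedes the other.

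Now take any solution of the relaxation. Let $X\supseteq S\times H$, where $(S,H)$ is a blocking pair and $H\in\mathcal H_q$, and evaluate $\Phi_{|H|}$ on $C\setminus S$. We show by induction that every false node $g$ satisfies

$$z^{H,g}(\delta^-(X))\ge z^{H,g}(\delta^+(1^0)).\tag{1}$$

A false leaf has a label $k\in S$. Every generator of $D(k,H)$ then enters $X$, which gives (1). A false node $\wedge$ has a false child and inherits (1) through (W2). A false node $\vee$ has two false children, and by (W3) their inequalities add up to (1).

The root is false because $|C\setminus S|=|H|-1$, and at the root (1) is the inequality (Cut). The model contains E-All-k by construction.

Finally, $|\mathcal H_q|=\sum_{i=1}^q\binom n{2i}\le(en/2q)^{2q}$. Each $H$ contributes $O(n^{5.3})$ nodes, each with $O(n^3)$ variables and constraints. Δ

**Corollary 4.1 –** The Window(1) model has polynomial size, implies all the lifted subtour elimination constraints, and satisfies $v(\mathrm{Window}(1)_L)\ge v(\text{E-All-k}_L)$ for all costs. For $n\ge11$ there are costs $c_{ij}^h\in\{0,1\}$ for which $v(\text{E-All-k}_L)\le8/(n-2)$, while $v(\mathrm{Window}(1)_L)=1$ is the optimal value.

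*Proof:* Only the last statement remains. Give cost 1 to the arcs entering the set $X$ of Proposition 3.3 and cost 0 to the others. A tour that visits $U$ first has cost 1, and the two bounds follow from Propositions 3.3 and 4.1. Δ

For fixed $q$, the formulas obtained from the sorting network allow a bound at least as good as that of $P_q$ to be computed in polynomial time. No separation routine is needed.

## 5. The Size of Formulations Implying the Window Cuts

We now show that the dependence on $q$ in Proposition 4.1 cannot be avoided by any choice of additional variables. The proof of the next result is given in the Appendix.

**Proposition 5.1 –** There is a constant $B_0$ with the following property. Let $p\ge1$ and $B\ge B_0$ be integers with $54pB+9\le m$. If the projection of a linear system of size $N$ contains all tours and satisfies all the $(9p+2)$-window cuts, then $N+1>B^{p/80}$.

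Let $\mathrm{size}(n,q)$ be the least size of a linear system whose projection contains all tours and is contained in $P_q$.

**Proposition 5.2 –** There are constants $c_1,c_2>0$ such that, for all integers $n\ge4$ and $1\le q\le n/2$,

$$(n/q)^{c_1q}\le\mathrm{size}(n,q)\le(n/q)^{c_2q}.$$

*Proof:* Put $\rho=(n/q)^q$. The function $q\log(n/q)$ is concave in $q$ and has its maximum at $n/e$, so $n\le\rho\le e^{n/e}$. Since $e/2\le n/q$, the upper bound follows from Proposition 4.1.

Any customer can be visited first, so the projection is a polytope of dimension at least $m-1$. Hence $\mathrm{size}(n,q)\ge m\ge3$. This gives the lower bound when $q\le10$ or $n$ is bounded.

Let $C_0$ be a sufficiently large constant and suppose that $11\le q\le n/C_0$. Take

$$p=\lfloor(q-2)/9\rfloor\ge q/20,\qquad B=\lfloor n/(7q)\rfloor\ge\max\{B_0,\sqrt{n/q}\}.$$

Then $9p+2\le q$ and $54pB+9\le6n/7+9\le m$. Proposition 5.1 gives $\mathrm{size}(n,q)+1>\rho^{1/3200}$, and so $\mathrm{size}(n,q)\ge\rho^{1/6400}$.

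Finally, let $q>n/C_0$ and $n\ge11C_0$. The size is nondecreasing in $q$. The previous case, applied to $\lfloor n/C_0\rfloor$, gives a bound $2^{\Omega(n)}$. This suffices because $\rho\le e^{n/e}$. Δ

**Corollary 5.1 –** For $1\le q(n)\le n/2$, polynomial size formulations implying all the $q(n)$-window cuts exist if and only if $q(n)$ is bounded. The polytope $P_{\lfloor n/2\rfloor}$, defined by $\mathrm{PQ}_L$ and all the valid inequalities (Cut), has extension complexity $2^{\Theta(n)}$.

*Proof:* The first statement and the lower bound in the second follow from Proposition 5.2. There are at most $4^m$ blocking pairs, so Proposition 3.2 gives a system of size $O(4^nn^3)$ that projects exactly onto $P_{\lfloor n/2\rfloor}$. Δ

The lower bound also applies to the admissible flow constraints of Abeledo et al. Let $X'$ be a set of copies and let $E\subseteq\delta^-(X')$. Let $E'$ consist of the arcs of $\delta^+(X')$ that end a path which starts with an arc of $E$, has its interior in $X'$ and repeats no customer. The constraint is $z(E')\ge z(E)$.

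**Corollary 5.2 –** A linear system whose projection contains all tours, is contained in $F(\mathrm{PQ}_L)$ and satisfies all the admissible flow constraints has size $2^{\Omega(n)}$.

*Proof:* Given a valid inequality (Cut), let $X'=(C\times[m])\setminus X$ and let $E$ be the set of arcs from the source to $X'$. No tour avoids $X$, so no arc of $E'$ enters the sink. Thus all the arcs of $E'$ enter $X$. The source sends $1-z(E)$ units directly to $X$, and therefore

$$z(\delta^-(X))\ge1-z(E)+z(E')\ge1.$$

Now apply Proposition 5.2 with $q=\lfloor n/2\rfloor$. Δ

## 6. Conclusion

The All-k model is the part of a larger construction that corresponds to the single window $H=[m]$. Using all intervals gives a polynomial size model that implies the lifted subtour elimination constraints and can improve the bound of E-All-k by a factor $\Omega(n)$. With $q$ windows, size $(n/q)^{\Theta(q)}$ is necessary and sufficient.

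For Window($q$) we have proved that the projection is contained in $P_q$, and we do not claim equality. The model is also far too large for direct computation. It remains open to find the best exponent for $q=1$, and to decide whether $P_1$ itself has a polynomial size extended formulation.

## References

H. Abeledo, R. Fukasawa, A. Pessoa and E. Uchoa, "The time dependent traveling salesman problem: polyhedra and algorithm", Mathematical Programming Computation, 5, 27–55, 2013.

M. Ajtai, J. Komlós and E. Szemerédi, "Sorting in $c\log n$ parallel steps", Combinatorica, 3, 1–19, 1983.

Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, "An information statistics approach to data stream and communication complexity", Journal of Computer and System Sciences, 68, 702–732, 2004.

G. Braun and S. Pokutta, "The matching problem has no fully polynomial size linear programming relaxation schemes", IEEE Transactions on Information Theory, 61, 5754–5764, 2015.

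S. Fiorini, T. Huynh and S. Weltge, "Strengthening convex relaxations of 0/1-sets using Boolean formulas", Mathematical Programming, 190, 467–482, 2021.

M. T. Godinho, L. Gouveia and P. Pesneau, "Natural and extended formulations for the time-dependent traveling salesman problem", Discrete Applied Mathematics, 164, 138–153, 2014.

P. Hrubeš, "On the nonnegative rank of distance matrices", Information Processing Letters, 112, 457–461, 2012.

J. C. Picard and M. Queyranne, "The time-dependent traveling salesman problem and its application to the tardiness problem in one-machine scheduling", Operations Research, 26, 86–110, 1978.

T. Rothvoss, "The matching polytope has exponential extension complexity", Journal of the ACM, 64, article 41, 2017.

M. Sinha, "Lower bounds for approximating the matching polytope", Proceedings of SODA 2018; arXiv:1711.10145.

F. J. Soulignac, "Revisiting branch-cut-and-price for the minimum latency problem", arXiv:2612.39929, 2027.

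L. G. Valiant, "Short monotone formulae for the majority function", Journal of Algorithms, 5, 363–366, 1984.

M. Yannakakis, "Expressing combinatorial optimization problems by linear programs", Journal of Computer and System Sciences, 43, 441–466, 1991.

## Appendix

We prove Proposition 5.1. Suppose, for a contradiction, that $N+1\le B^{p/80}$. Logarithms are natural, and Ent denotes Shannon entropy.

### i) The slacks of the cuts

For $\ell=1,\dots,18pB+3$, we call the pair of levels $(3\ell-1,3\ell)$ a *slot*. These two levels are its first and second *seats*. Choose as many *active* customers as there are seats, and fix the other customers at the other levels. A *seating* $\pi$ of the active customers then determines a tour.

A *test* is a pair $A=(J,U)$, where $J$ is a set of $9p+2$ slots and $U$ is a set of $2|J|-1$ active customers. Let $H$ be the set of seats of the slots in $J$. Then $(C\setminus U,H)$ is a blocking pair, so $X=(C\setminus U)\times H$ defines a $(9p+2)$-window cut.

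We say that a slot is *filled* if both of its customers belong to $U$. The level before a slot is not in $H$. Hence a tour enters $X$ exactly once for each unfilled slot of $J$, and the slack of the cut is

$$M(A,\pi)=(\text{number of unfilled slots of }J)-1.$$

We use the factorization argument of Yannakakis (1991). By Farkas' lemma, on the feasible set of the system, the slack of each cut is a nonnegative constant plus a nonnegative combination of the slacks of the $N$ inequalities. Evaluating these at one preimage of each tour, we obtain

$$M(A,\pi)=\sum_{r=0}^Nf_r(A)\,g_r(\pi),\qquad f_r,g_r\ge0.\tag{A1}$$

### ii) A random pair with slack 1

A *frame* consists of the following data:

- an ordered triple of slots, called the *core*, with six active customers seated in it;
- a partition of the other slots into ordered 18-tuples, called the *groups* $(i,j)$, for $i\in[p]$ and $j\in[B]$;
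- a partition of the other active customers into sets of 36, one for each group.

The first nine slots of a group are its *front* slots and the other nine are its *back* slots. The groups $(i,1),\dots,(i,B)$ form *column* $i$.

Choose a frame $\omega$ uniformly at random. Given $\omega$, choose independently and uniformly an index $x_i\in[B]$ for each column and a seating $\sigma_{ij}$ for each group. There are $K=36!$ choices for each $\sigma_{ij}$. These choices define a seating $\pi$.

They also define a test $A=(J,U)$. The set $J$ consists of the first two core slots and the front slots of the groups $(i,x_i)$. The set $U$ consists of the customers in these front slots and the customers in the first seats of the three core slots.

The two core slots in $J$ are its only unfilled slots, so $M(A,\pi)=1$. By (A1), we may draw an index $R$ that equals $r$ with conditional probability $f_r(A)g_r(\pi)$. It satisfies

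$$\mathrm{Ent}(R)\le\log(N+1)\le\tfrac p{80}\log B.$$

### iii) Reduction to one column

This step is a direct sum argument in the style of Bar-Yossef et al. (2004). Write

$$\sigma_i=(\sigma_{i1},\dots,\sigma_{iB}),\qquad a_i=(x_i,\sigma_{ix_i}),\qquad T_i=(\omega,a_{<i},\sigma_{>i}).$$

Let $\mathbf x$, $\boldsymbol\sigma$ and $\mathbf a$ collect the variables of all the columns. Define the nonnegative numbers

$$\alpha_i=\log B-\mathrm{Ent}(x_i\mid R,T_i,\sigma_i),\qquad\beta_i=(B-1)\log K-\mathrm{Ent}(\sigma_i\mid R,T_i,a_i).$$

The first entropy does not increase if we condition on $(R,\omega,\boldsymbol\sigma,x_{<i})$ instead. The second does not increase if we condition on $(R,\omega,\mathbf a,\sigma_{>i})$ instead. The chain rule then gives

$$\sum_i\alpha_i\le\mathrm{Ent}(\mathbf x\mid\omega,\boldsymbol\sigma)-\mathrm{Ent}(\mathbf x\mid R,\omega,\boldsymbol\sigma)\le\mathrm{Ent}(R),$$

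$$\sum_i\beta_i\le\mathrm{Ent}(\boldsymbol\sigma\mid\omega,\mathbf a)-\mathrm{Ent}(\boldsymbol\sigma\mid R,\omega,\mathbf a)\le\mathrm{Ent}(R).$$

Hence some column $i$ has $\alpha_i+\beta_i\le\lambda$, where $\lambda=\frac1{40}\log B$. We fix this column and write $T=T_i$, $x=x_i$, $\tau_j=\sigma_{ij}$ and $\tau=(\tau_1,\dots,\tau_B)$. Given $T$, the pair $(x,\tau)$ is uniform. Define

$$\varphi_r(T,x,\tau_x)=\mathbb E[f_r(A)\mid T,x,\tau_x],\qquad\gamma_r(T,\tau_{\le j})=\mathbb E[g_r(\pi)\mid T,\tau_{\le j}].$$

Given $(T,x,\tau)$, the test depends only on the indices $x_{>i}$. The seating depends only on the seatings in the earlier columns that $T$ does not record. These two sets of variables are independent, so

$$\Pr[R=r\mid T,x,\tau]=\varphi_r(T,x,\tau_x)\,\gamma_r(T,\tau).\tag{A2}$$

### iv) Good outcomes

We call an index $j$ *balanced* for $(r,T,\tau_{<j})$ if $\gamma_r(T,\tau_{<j})>0$ and

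$$\frac23\le\frac{\gamma_r(T,\tau_{<j},\theta)}{\gamma_r(T,\tau_{<j})}\le\frac43\qquad\text{for every seating }\theta\text{ of the group }(i,j).$$

We call $(T,x,\tau_{\le x})$ *good for $r$* if $x$ is balanced and $\varphi_r(T,j,\tau_j)>0$ for some $j<x$. We claim that, for a suitable constant $B_0$,

$$\Pr[(T,x,\tau_{\le x})\text{ is good for }R]\ge2/5.\tag{A3}$$

By the chain rule, $\beta_i$ is the expected sum, over $j\ne x$, of the relative entropy of the law of $\tau_j$ given $(R,T,x,\tau_x,\tau_{<j})$ with respect to the uniform law. For $j>x$, equation (A2) shows that this law is

$$\theta\mapsto\frac{\gamma_R(T,\tau_{<j},\theta)}{K\,\gamma_R(T,\tau_{<j})}.$$

If $j$ is not balanced, one of these probabilities differs from $1/K$ by more than $1/(3K)$. By Pinsker's inequality, the relative entropy is then at least $\eta=2/(9K^2)$. Thus the expected number of unbalanced indices $j>x$ is at most $\lambda/\eta$.

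Draw $x'$ from the law of $x$ given $(R,T,\tau)$, conditionally independently of $x$. Let

$$Y=\{x'\}\cup\{j>x':j\text{ is not balanced}\}.$$

The tuples $(R,T,\tau,x')$ and $(R,T,\tau,x)$ have the same law, so $\mathbb E|Y|\le1+\lambda/\eta$.

Let $\mathcal E$ be the event that $x\in Y$ and $|Y|\le\sqrt B$. The set $Y$ is determined by $(R,T,\tau,x')$. Conditioning also on whether $\mathcal E$ occurs, we get

$$\log B-\lambda\le\mathrm{Ent}(x\mid R,T,\tau)=\mathrm{Ent}(x\mid R,T,\tau,x')\le\log2+\log B-\tfrac12\Pr[\mathcal E]\log B.$$

Together with Markov's inequality for $|Y|$, this gives

$$\Pr[x\in Y]\le\frac{2(\lambda+\log2)}{\log B}+\frac{1+\lambda/\eta}{\sqrt B}.$$

The right-hand side depends only on $B$ and tends to $1/20$. We choose $B_0$ so that it is at most $1/10$ for all $B\ge B_0$.

By symmetry, $\Pr[x\ge x']\ge1/2$. So, with probability at least $2/5$, we have $x\ge x'$ and $x\notin Y$. In that case $x'<x$ and $x$ is balanced. By (A2), $\varphi_R(T,x',\tau_{x'})>0$ almost surely. This proves (A3).

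### v) From slack 1 to slack 10

We now modify the seating of the group $(i,x)$ and keep the test unchanged. For $\ell=1,\dots,9$, exchange the second customer of the $\ell$-th front slot with the first customer of the $\ell$-th back slot. Denote the new seating of the group by $\tau_x^*$, and put

$$\psi_r=\varphi_r(T,x,\tau_x)\,\gamma_r(T,\tau_{<x},\tau_x^*).$$

After the exchange, exactly 11 slots of $J$ are unfilled. By (A1) and the independence used for (A2),

$$\sum_r\mathbb E[\psi_r]=10.\tag{A4}$$

Let $G_r$ be the indicator that $(T,x,\tau_{\le x})$ is good for $r$. When $G_r=1$, the index $x$ is balanced, so $\gamma_r(T,\tau_{<x},\tau_x^*)\ge\frac12\gamma_r(T,\tau_{\le x})$. By (A2) and (A3),

$$\sum_r\mathbb E[\psi_rG_r]\ge\frac12\sum_r\mathbb E[\varphi_r(T,x,\tau_x)\,\gamma_r(T,\tau_{\le x})\,G_r]\ge\frac15.\tag{A5}$$

We call the 21 slots of the core and of the group $(i,x)$ *special*. The 11 special slots in $J$ are *inner* and the other 10 are *outer*. After the exchange, every special slot has its first customer in $U$ and its second customer outside $U$.

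Let $\Omega$ record the following data:

- the index $x$ and the seatings $\tau_{<x}$;
- all of $T$ except the description of the core and of the group $(i,x)$;
- the set of inner slots, the set of outer slots, and their seating after the exchange.

A *marking* of $\Omega$ is an ordering of the inner slots together with an ordering of the outer slots. It designates the first two inner slots and the first outer slot as the core. The remaining inner and outer slots, in order, are the front and back slots of the group $(i,x)$.

By undoing the exchange, we see that the markings correspond bijectively to the values of $(T,x,\tau_{\le x})$ that produce $\Omega$. These values are equally likely. Hence, given $\Omega$, the core is uniformly distributed over the $\binom{11}2\cdot10=550$ sets formed by two inner slots and one outer slot.

Moreover, $\psi_r$ is a function of $\Omega$ alone. Indeed, the tests over which its first factor averages $f_r$ do not depend on the marking. Neither do the seatings over which its second factor averages $g_r$.

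### vi) Few markings are good

Fix $r$ and $\Omega$. We claim that the cores $c$ and $c'$ of any two markings that are good for $r$ share at least two slots.

Suppose they do not. Since the first marking is good, there are an index $j<x$ and a test $A$ with $f_r(A)>0$ of the following form. It is built as in ii) from the core $c$, the group $(i,j)$ and one group of every other column, all seated as recorded in $\Omega$.

Two slots $e$ and $e'$ of $c$ lie outside $c'$. Since $c$ has only one outer slot, we may assume that $e$ is inner. In the seating of the special slots recorded in $\Omega$, exchange the second customer of $e$ with the first customer of $e'$.

For the second marking, this only changes the seating of the group $(i,x)$. The index $x$ is balanced for that marking, so the corresponding value of $\gamma_r$ is positive. Hence the modified seating extends to a seating $\pi$ with $g_r(\pi)>0$ that agrees with $\Omega$ on all the other groups whose seating $\Omega$ records.

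For the pair $(A,\pi)$, the front slots of the $p$ groups used by $A$ are filled, and so is $e$. The other inner slot of $c$ is not filled, because its second customer has not changed. Thus $M(A,\pi)=0$, although $f_r(A)g_r(\pi)>0$. This contradicts (A1) and proves the claim.

Triples that pairwise share at least two elements either all contain a common pair or all lie in a set of four elements. A given pair of special slots lies in at most 10 possible cores. Therefore at most 10 of the 550 cores belong to good markings, and $\mathbb E[G_r\mid\Omega]\le1/55$.

Since $\psi_r$ is a function of $\Omega$, (A4) and (A5) now give

$$\frac15\le\sum_r\mathbb E[\psi_rG_r]\le\frac1{55}\sum_r\mathbb E[\psi_r]=\frac2{11}.$$

This contradiction proves Proposition 5.1. Δ
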